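\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\newcommand{\si}{\sigma}
\newcommand{\Si}{\Sigma}
\newcommand{\sub}{\subseteq}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Rel}{\mathsf{R}}
\newcommand{\Hil}{\mathsf{H}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\pair}[1]{\langle #1\rangle}
\newcommand{\imp}{\Rightarrow}

\begin{document}

\title{Reasoning about first-order dependencies\\ using binary inclusion dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Hannula showed that unrestricted implications between embedded dependencies
have deductions whose intermediate steps are inclusion dependencies with new
attributes. We extend this to all first-order dependencies on a single
non-empty relation, using binary inclusion dependencies and a first step that
depends only on the schema. Our system polynomially simulates Hilbert-style
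first-order proofs, and for some tuple generating dependencies its deductions
are non-elementarily shorter than Hannula's. For complete systems of this form
that are sound step by step and use boundedly many assumptions per step, we show
that the first step cannot always consist of embedded dependencies, and that
with a fixed first-order first step unary inclusion dependencies do not suffice.
\end{abstract}

\section{Introduction}
Most integrity constraints on relations are first-order sentences, and inclusion
dependencies are among the simplest of them. Hannula \cite{hannula15} showed
that inclusion dependencies can nevertheless carry all the reasoning about
embedded dependencies, provided that deductions may introduce new attributes,
which are read as existentially quantified. He deduces every valid implication
with a first step that lists the matches of a tableau, a sequence of inclusion
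dependencies that follows the chase \cite{beeri84}, and a last step that states
the conclusion. These inclusion dependencies are as wide as the schema, and the
first step varies with the conclusion.

In this paper we obtain deductions of the same form for arbitrary first-order
dependencies, so that disjunction, negation and any alternation of quantifiers
are allowed. As in \cite{hannula15}, we consider unrestricted implication on a
single relation. We take the relation to be non-empty and let quantifiers range
over its values. The first step of our deductions is one fixed axiom for each
schema, and every intermediate step that is not an assumption is a conjunction
of \emph{binary} inclusion dependencies. Moreover, such a deduction can be
computed in polynomial time from any Hilbert-style first-order proof
(Theorem~\ref{complete}). Hannula suggested that new attributes might make
deductions succinct. We give implications between tuple generating dependencies
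that have deductions of size $2^{O(k)}$ in our system, whereas in his system the
number of steps is at least a tower of $k-1$ twos (Theorem~\ref{speed}).

Our first step is not a conjunction of embedded dependencies. This is
unavoidable if each step is to be sound on its own and to use boundedly many
assumptions, even when only tuple generating dependencies are to be deduced. (The
start rule of \cite{hannula15} is not sound on its own for untyped tableaux; see
Remark~\ref{gap}.) Under the same conditions, and with a fixed first step, the
arity two cannot be lowered. Theorem~\ref{optimal} makes both statements precise.

As background, new attributes go back to Mitchell's rules for functional and
inclusion dependencies \cite{mitchell83b}, and Hannula and Kontinen \cite{hk16}
used them for conditional independence. There are also formal systems that
compose embedded dependencies directly \cite{bvformal}, and disjunction can be
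handled by a branching chase \cite{deutsch08}. In team semantics, first-order
consequences have been axiomatized by natural deduction with arbitrary formulae
as steps \cite{hannulaind,yang20}. Recent work on axiomatizing inclusion
dependencies concerns annotated relations \cite{hiv26}.

Our method does not use the chase. A key turns every attribute into a function,
and a binary inclusion dependency then expresses a composition of functions. This
device comes from the study of functional and inclusion dependencies
\cite{chandra85,cosmadakis85,mitchell83}. We let the new attributes be the truth
functions and the Skolem functions of formulae. Variables are eliminated by
pairing, as in the work of Tarski and Givant \cite{tarski87} and in Cartesian
monoids \cite{statman96}; see \cite{bonchi24} for a recent variable-free calculus.
Quantifiers are treated as in Hilbert's $\varepsilon$-calculus \cite{hb39}. The
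hard implications adapt an example of Orevkov \cite{orevkov82}; see also
\cite{statman79,buss12}.

\section{Preliminaries}
Let $\Val$ be a countably infinite set of values. A \emph{relation} over a finite
non-empty set $R$ of attributes is a non-empty, possibly infinite set of
\emph{tuples} $t\colon R\to\Val$. Excluding the empty relation does not affect
implication between embedded dependencies with non-empty bodies, since it
satisfies all of them. We write $\Val(r)$ for the set of values in $r$ and $r|_X$
for the restriction of $r$ to $X\sub R$. A relation $r'$ over $R'\supseteq R$ is
an \emph{extension} of $r$ if $r'|_R=r$. Passing to an extension is existential
quantification in lax team semantics \cite{galliani12}. A \emph{valuation} is a
mapping $f$ from values to values, and it \emph{embeds} $T$ into $r$ if
$f\circ t\in r$ for all $t\in T$.

We list $R$ as $A_1,\ldots,A_n$ and regard tuples over $R$ as $n$-tuples.
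Formulae are built from atoms $\Rel(y_1,\ldots,y_n)$ and $y=z$ by means of
$\bot$, $\to$ and $\forall$. The other logical symbols are abbreviations.

\begin{definition}[First-order dependency]
A \emph{first-order dependency} over $R$ is a sentence $\si$ of this language. A
relation $r$ over a superset of $R$ satisfies $\si$ if $\si$ is true in the
structure with universe $\Val(r|_R)$ in which $\Rel$ denotes $r|_R$. We write
$\Si\models\si$ if every relation that satisfies $\Si$ satisfies $\si$.
\end{definition}

Embedded dependencies are given by finite relations $T,T'$ over $R$, called
tableaux. The \emph{tuple generating dependency} (tgd) $(T,T')$ says that every
valuation on $\Val(T)$ that embeds $T$ into $r|_R$ extends to one that embeds
$T'$ as well. The \emph{equality generating dependency} (egd) $(T,x=y)$ says that
every valuation embedding $T$ into $r|_R$ identifies $x$ and $y$.

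\begin{definition}[Inclusion dependency]
Let $\vec a$ and $\vec b$ be sequences of $k$ attributes, possibly with
repetitions. A relation $r$ satisfies the $k$-ary \emph{inclusion dependency}
(ind) $\vec a\sub\vec b$ if for each $t\in r$ there is $t'\in r$ with
$t(\vec a)=t'(\vec b)$.
\end{definition}

Following \cite{hannula15}, we write $a=b$ for the binary ind $ab\sub aa$, which
says that $a$ and $b$ agree in every tuple. All these dependencies are
\emph{local}: their truth depends only on the restriction of the relation to
their own attributes.

We compare our deductions with those of the Hilbert system $\Hil$. Its axioms are
\begin{gather*}
\phi\to(\psi\to\phi),\qquad
(\phi\to(\psi\to\chi))\to((\phi\to\psi)\to(\phi\to\chi)),\\
((\phi\to\bot)\to\bot)\to\phi,\qquad
\forall x\phi\to\phi[y/x]\quad\text{($y$ free for $x$ in $\phi$)}.
\end{gather*}
Its rules are modus ponens and generalization, which infers
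$\psi\to\forall x\phi$ from $\psi\to\phi$ if $x$ is not free in $\psi$. Proofs
are sequences of formulae. The system is complete for first-order logic with $=$
treated as an ordinary relation symbol, and the first three axioms with modus
ponens are complete for propositional logic (see, e.g., \cite{church56}).

Let $\alpha_R$ be the sentence saying that $=$ is an equivalence relation
respected by $\Rel$ and that every element occurs in some tuple of $\Rel$. Every
relation satisfies $\alpha_R$. Conversely, the quotient by $=$ of a countable
model of $\alpha_R$ is isomorphic to the structure of a relation. The
completeness and L\"owenheim--Skolem theorems therefore give the following.

\begin{proposition}\label{godel}
Let $\Si\cup\{\si\}$ be a set of first-order dependencies over $R$. Then
$\Si\models\si$ if and only if $\si$ has an $\Hil$-proof from
$\Si\cup\{\alpha_R\}$.
\end{proposition}

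\section{Axiomatization}
We begin with the axiom that opens every deduction. Say that an attribute $K$
\emph{indexes} $r$ if for each $w\in W:=\Val(r)$ there is exactly one
$t_w\in r$ with $t_w(K)=w$. In other words, $K$ is a key whose column contains
all values of $r$. Each attribute $a$ then determines a function
$w\mapsto t_w(a)$ from $W$ to $W$, which we also denote by $a$. The function $K$
is the identity, and directly from the definition of ind's,
\begin{equation}\label{comp}
r\models bc\sub Ka\quad\text{if and only if}\quad c=a\circ b.
\end{equation}

\begin{definition}[Start axiom]\label{start}
Let $K,L,M,I,O,J,D,E,P$ be nine attributes outside $R$. The axiom $\theta_R$ says
that $K$ indexes the relation $r$ and that the following hold.
\begin{enumerate}[({S}1)]
\item The mapping $w\mapsto(L(w),M(w))$ is a bijection $W\to W\times W$. We write
$[u,w]$ for its inverse, and put $[w]:=w$ and
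$[w_1,\ldots,w_k]:=[w_1,[w_2,\ldots,w_k]]$.
\item The functions $I$ and $O$ are constant, with distinct values that we call
$1$ and $0$.
\item $J[u,w]=w$ if $u=1$, and $J[u,w]=1$ otherwise.
\item The function $D$ maps $W$ onto $\Val(r|_R)$. Moreover, $E[u,w]=1$ iff
$D(u)=D(w)$, and $P[w_1,\ldots,w_n]=1$ iff $(D(w_1),\ldots,D(w_n))\in r|_R$.
\end{enumerate}
\end{definition}
Like any key constraint, the indexing condition concerns all attributes of the
relation, so it is not local. Section~\ref{local} gives a variant of the system
whose start axiom is an ordinary first-order dependency.

The rules are easiest to state with some shorthand for sets of binary ind's.
\emph{Terms} are built from attributes by the operations $s\circ t$ and
$\pair{s,t}$. We nest $\pair{t_1,\ldots,t_k}$ as in (S1), write $s\imp t$ for
$J\circ\pair{s,t}$, and let $\circ$ bind more tightly than $\imp$. A
\emph{context} for a formula is a finite sequence $\vec x$ of variables that
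contains its free variables. For $y$ in $\vec x$ we define a term
$\pi^{\vec x}_y$ by
$$\pi^{y\vec x}_y:=L,\qquad
\pi^{z\vec x}_y:=\pi^{\vec x}_y\circ M\quad\text{if }z\neq y.$$

\begin{definition}[Names]\label{names}
Let a set of ind's be given. Relative to it, attributes \emph{name} terms as
follows. An attribute is named by itself. If $a$ names $s$ and $b$ names $t$, then
\begin{itemize}
\item $c$ names $s\circ t$ if the set contains $bc\sub Ka$;
\item $c$ names $\pair{s,t}$ if the set contains $ca\sub KL$ and $cb\sub KM$.
\end{itemize}
An attribute $v$ names a formula $\phi$ in a context $\vec x$ in the following
cases:
\begin{itemize}
\item $\phi$ is $\Rel(y_1,\ldots,y_n)$, and $v$ names
$P\circ\pair{\pi^{\vec x}_{y_1},\ldots,\pi^{\vec x}_{y_n}}$;
\item $\phi$ is $y=z$, and $v$ names $E\circ\pair{\pi^{\vec x}_y,\pi^{\vec x}_z}$;
\item $\phi$ is $\bot$, and $v$ is $O$;
\item $\phi$ is $\psi\to\chi$, and $v$ names $a\imp b$, where $a$ and $b$ name
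$\psi$ and $\chi$ in $\vec x$;
\item $\phi$ is $\forall y\psi$, and there are attributes $a,e$ such that $a$
names $\psi$ in $y\vec x$, $v$ names $a\circ\pair{e,K}$, and $I$ names
$v\circ M\imp a$.
\end{itemize}
\end{definition}
A premise ``$c$ names \ldots'' below stands for any finite set of binary ind's
that makes this statement true.

\begin{definition}\label{rules}
The system has the following rules, each with $\theta_R$ as a tacit premise.
\begin{description}
\item[EE] Equality Exchange \cite{hannula15}: from $a=b$ and an ind, infer the
result of changing in that ind some occurrences of $a$ to $b$ and some
occurrences of $b$ to $a$.

\item[AI] Attribute Introduction: for a \emph{new} attribute $c$, infer either
$$bc\sub Ka\qquad\text{or}\qquad ca\sub KL\wedge cb\sub KM.$$

\item[WI] Witness Introduction: for distinct \emph{new} attributes $e,v,p,m,q$,
infer
\begin{gather*}
pe\sub KL\wedge pK\sub KM\wedge pv\sub Ka\\
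{}\wedge Mm\sub Kv\wedge qm\sub KL\wedge qa\sub KM\wedge qI\sub KJ.
\end{gather*}
Thus $v$ names $a\circ\pair{e,K}$, and $I$ names $v\circ M\imp a$.

\item[Id] Identity: if $d$ names $s$ and $d'$ names $t$, infer $d=d'$. Here
$s\approx t$ is one of the following identities, in which $a,b,c$ are attributes:
\begin{align}
&a\approx a,\qquad a\circ b\approx a\circ b,\qquad
 \pair{a,b}\approx\pair{a,b};\tag{I1}\\
&K\circ a\approx a,\qquad a\circ K\approx a,\qquad
 (a\circ b)\circ c\approx a\circ(b\circ c);\tag{I2}\\
&L\circ\pair{a,b}\approx a,\quad M\circ\pair{a,b}\approx b,\quad
 \pair{a,b}\circ c\approx\pair{a\circ c,b\circ c};\tag{I3}\\
&I\circ a\approx I,\qquad O\circ a\approx O,\qquad (I\imp a)\approx a;\tag{I4}\\
&(a\imp(b\imp a))\approx I,\qquad (((a\imp O)\imp O)\imp a)\approx I,\notag\\
&((a\imp(b\imp c))\imp((a\imp b)\imp(a\imp c)))\approx I.\tag{I5}
\end{align}

\item[DE] Dependency Elimination: from $\phi$, if $v$ names $\phi$, infer $v=I$.
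When $\phi$ is $\alpha_R$, the premise $\phi$ may be omitted.

\item[DI] Dependency Introduction: from $v=I$, if $v$ names $\phi$, infer $\phi$.
\end{description}
In the last two rules $\phi$ is a first-order dependency over $R$, and the
context is arbitrary.
\end{definition}
The first four rules consist of finitely many patterns of bounded size when
applied to binary ind's. In the last two, the number of ind's among the premises
grows with $\phi$, as it does in the chase rules of \cite{hannula15}.

\begin{definition}\label{dedu}
A \emph{deduction} from $\Si$ is a finite sequence that begins with $\theta_R$
and in which each later step belongs to $\Si$ or follows by a rule from earlier
steps and their conjuncts. A new attribute must not have occurred earlier, and
every other attribute must have. We write $\Si\vdash\si$ if some deduction from
$\Si$ ends with the dependency $\si$ over $R$. A deduction is \emph{normal} if
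every step other than the first, the last and the members of $\Si$ is a
conjunction of ind's of arity at most two.
\end{definition}

\begin{example}
Let $n=2$, and let $\phi$ be $\forall x(\Rel(x,x)\to\bot)$, which forbids loops.
Four applications of [AI] give
\begin{gather*}
c_1L\sub KL\wedge c_1L\sub KM,\qquad c_1c_2\sub KP,\\
c_3c_2\sub KL\wedge c_3O\sub KM,\qquad c_3a\sub KJ.
\end{gather*}
In the context $x$, the attribute $c_2$ names $\Rel(x,x)$ and $a$ names its
negation. One application of [WI] now gives a name $v$ of $\phi$. The function
$D\circ e$ selects a value with a loop if there is one, so $v=I$ holds exactly
when there is none.
\end{example}

\section{Soundness Theorem}
In a relation that satisfies $\theta_R$, each term denotes a function $W\to W$:
the symbol $\circ$ is composition, and $\pair{s,t}(w)=[s(w),t(w)]$. By (S3),
\begin{equation}\label{implies}
(s\imp t)(w)=1\quad\text{if and only if}\quad s(w)\neq1\text{ or }t(w)=1.
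\end{equation}
We first check that names have their intended meaning.

\begin{lemma}\label{meaning}
Let $r$ satisfy $\theta_R$ and a set of ind's, relative to which names are taken.
\begin{enumerate}[(i)]
\item If $c$ names a term $t$, then $c$ and $t$ denote the same function.
\item If $v$ names $\phi$ in $\vec x$ and $w\in W$, then $v(w)=1$ if and only if
$\phi$ holds in $r|_R$ under the assignment $y\mapsto D(\pi^{\vec x}_y(w))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (i) follows by induction from \eqref{comp} and (S1). For (ii) we use
induction on $\phi$. Atoms are covered by (S4), $\bot$ by (S2), and implication
by \eqref{implies}.

Let $\phi$ be $\forall y\psi$, with $a,e$ as in Definition~\ref{names}. By (i),
$v(w)=a[e(w),w]$. Evaluating $v\circ M\imp a$ at $[u,w]$ shows that $v(w)=1$
implies $a[u,w]=1$. Hence $v(w)=1$ if and only if $a[u,w]=1$ for all $u\in W$.
The assignment given by $[u,w]$ in the context $y\vec x$ is the one given by $w$
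in $\vec x$, modified to send $y$ to $D(u)$. Since $D$ is onto $\Val(r|_R)$, the
induction hypothesis gives the claim.\qed
\end{proof}

Call $e\colon W\to W$ a \emph{witness} for $a\colon W\to W$ if, for all $u,w$,
the equality $a[e(w),w]=1$ implies $a[u,w]=1$. Every $a$ has a witness: let
$e(w)$ be some $u$ with $a[u,w]\neq1$ if one exists, and arbitrary otherwise.

\begin{lemma}\label{step}
Every relation over $R$ has an extension that satisfies $\theta_R$. Suppose
further that $r$ satisfies $\theta_R$ and the premises of a rule instance, and
that $r$ has all the old attributes of the instance and none of the new ones.
Then some extension of $r$ by the new attributes satisfies $\theta_R$ and the
conclusion.
\end{lemma}
\begin{proof}
Given $r$ over $R$, let $W:=\Val$. Choose a bijection $W\to W\times W$, two
distinct values, and a surjection $D\colon W\to\Val(r)$, and define the functions
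of Definition~\ref{start} accordingly. Choose also a surjection $w\mapsto s_w$
from $W$ onto $r$. For each $w$, extend $s_w$ by the values of the nine functions
at $w$. The resulting relation is an extension of $r$ that satisfies $\theta_R$.

For the second claim, note that $\theta_R$ is preserved when we add a column
given by a function $W\to W$. The case of [EE] is immediate.

\paragraph{\textbf{Cases [AI] and [WI].}} For [AI], let $c$ be $a\circ b$ or
$\pair{a,b}$. For [WI], let $e$ be a witness for $a$, and put $p:=\pair{e,K}$,
$v:=a\circ p$, $m:=v\circ M$ and $q:=\pair{m,a}$. Then
$(J\circ q)[u,w]=J[a[e(w),w],a[u,w]]=1$ for all $u,w$. The conclusions hold by
\eqref{comp}.

\paragraph{\textbf{Case [Id].}} The two sides of each identity denote the same
function. For (I1)--(I4) this is clear from (S1)--(S3). For (I5) it follows from
\eqref{implies} and $0\neq1$, because the left-hand sides are tautologies. Now
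apply Lemma~\ref{meaning}(i).

\paragraph{\textbf{Cases [DE] and [DI].}} Since $\phi$ is a sentence,
Lemma~\ref{meaning}(ii) shows that $r\models\phi$ if and only if $v$ is
constantly $1$, that is, $r\models v=I$.\qed
\end{proof}

\begin{theorem}\label{sound}
Let $\Si\cup\{\si\}$ be a set of first-order dependencies over $R$. If
$\Si\vdash\si$, then $\Si\models\si$.
\end{theorem}
\begin{proof}
Let $r\models\Si$. Starting from $r|_R$, apply Lemma~\ref{step} along the
deduction. By locality, the members of $\Si$ and the earlier conclusions remain
true at each stage. The final extension satisfies $\si$, and hence so does
$r$.\qed
\end{proof}

\section{Equational Reasoning}\label{equations}
We next show that deductions can calculate with terms. A deduction
\emph{establishes} $s\approx t$ if, relative to its ind's, $s$ and $t$ have names
$a$ and $b$ such that $a=b$ is one of its ind's. All terms are built from
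attributes that have already occurred. The routine proof of the next lemma is
given in the Appendix.

\begin{lemma}\label{eqlem}
Using [EE], [AI] and [Id], a deduction can be continued so as to establish any of
the following, in time polynomial in the size of the terms involved:
\begin{enumerate}[(i)]
\item an identity from (I1)--(I5) with arbitrary terms in place of $a,b,c$;
\item $t\approx s$, given $s\approx t$; and $s\approx u$, given $s\approx t$ and
$t\approx u$;
\item $s\circ t\approx s'\circ t'$ and $\pair{s,t}\approx\pair{s',t'}$, given
$s\approx s'$ and $t\approx t'$;
\item $c\approx t$, given that $c$ names $t$.
\end{enumerate}
\end{lemma}

We write $s\leq t$ for $(s\imp t)\approx I$, and $s\equiv t$ for $s\leq t$
together with $t\leq s$. Each of the following derived rules takes a bounded
number of applications of Lemma~\ref{eqlem}.

\paragraph{Propositional reasoning.} From $s\approx I$ and $s\leq t$ we get
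$t\approx(I\imp t)\approx(s\imp t)\approx I$. This is modus ponens, and (I5)
supplies the propositional axioms. Hence any fixed valid propositional inference
can be carried out on terms. In particular, $\leq$ is reflexive and transitive,
and from $s\equiv s'$ and $t\equiv t'$ we get $(s\imp t)\equiv(s'\imp t')$.

\paragraph{Composition.} By (I2) and (I3),
\begin{equation}\label{distr}
(s\imp t)\circ u\approx(s\circ u\imp t\circ u).
\end{equation}
As $I\circ u\approx I$, from $s\leq t$ we get $s\circ u\leq t\circ u$.

\paragraph{Quantifiers.} Suppose that $v$ names $a\circ\pair{e,K}$ and $I$ names
$v\circ M\imp a$. Composing the first term with $t$ and the second with
$\pair{u,t}$, we get for all terms $t,u$
\begin{equation}\label{quant}
v\circ t\approx a\circ\pair{e\circ t,t}\qquad\text{and}\qquad
v\circ t\leq a\circ\pair{u,t}.
\end{equation}

\section{Completeness Theorem}\label{completeness}
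We translate an $\Hil$-proof line by line. The main point is that substitution of
variables in a formula corresponds to composition with a term. The two formulae
may have been given unrelated witnesses, so the correspondence holds only up to
$\equiv$.

\begin{lemma}\label{subst}
Let $\phi'$ be obtained from $\phi$ by simultaneously replacing each free
variable $y$ by a variable $\rho(y)$, without capture. Suppose that in a
deduction $v$ names $\phi$ in $\vec x$, $v'$ names $\phi'$ in $\vec z$, and
$$\pi^{\vec x}_y\circ s\approx\pi^{\vec z}_{\rho(y)}$$
is established for every free variable $y$ of $\phi$. Then $v\circ s\equiv v'$
can be established with [EE], [AI] and [Id], in time polynomial in the sizes of
$\phi$, $\vec x$, $\vec z$ and the term $s$.
\end{lemma}
\begin{proof}
We use induction on $\phi$. For atoms and $\bot$, the assumption and (I2)--(I4)
give $v\circ s\approx v'$. For an implication, use \eqref{distr}, the induction
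hypothesis and propositional reasoning.

Let $\phi$ be $\forall y\psi$, so that $\phi'$ is $\forall y\psi'$. Let $a,e$ and
$a',e'$ be the attributes that Definition~\ref{names} associates with $v$ and
$v'$. Put $s':=\pair{L,s\circ M}$. Then
$\pi^{y\vec x}_y\circ s'\approx L=\pi^{y\vec z}_y$. If $y'\neq y$ is free in
$\psi$, then $\rho(y')\neq y$ because no capture occurs, and so
$$\pi^{y\vec x}_{y'}\circ s'\approx(\pi^{\vec x}_{y'}\circ s)\circ M
\approx\pi^{\vec z}_{\rho(y')}\circ M=\pi^{y\vec z}_{\rho(y')}.$$
The induction hypothesis yields $a\circ s'\equiv a'$. For any term $u$ we have
$s'\circ\pair{u,K}\approx\pair{u,s}$, and therefore
$a\circ\pair{u,s}\equiv a'\circ\pair{u,K}$. Taking $u:=e'$ and $u:=e\circ s$, we
obtain from \eqref{quant}
\begin{gather*}
v\circ s\leq a\circ\pair{e',s}\leq a'\circ\pair{e',K}\approx v',\\
v'\approx v'\circ K\leq a'\circ\pair{e\circ s,K}
\leq a\circ\pair{e\circ s,s}\approx v\circ s.
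\end{gather*}

The induction hypothesis is invoked once for each occurrence of a subformula.
Passing a quantifier enlarges $s$ by a constant and each context by one variable.
This gives the time bound.\qed
\end{proof}

\begin{theorem}\label{complete}
Let $\Si\cup\{\si\}$ be a set of first-order dependencies over $R$. Then
$\Si\models\si$ if and only if $\Si\vdash\si$, and in that case $\si$ has a
normal deduction from $\Si$. Moreover, a normal deduction can be computed in
polynomial time from any $\Hil$-proof of $\si$ from $\Si\cup\{\alpha_R\}$.
\end{theorem}
\begin{proof}
By Theorem~\ref{sound} and Proposition~\ref{godel} it suffices to prove the last
statement. Let $\vec z=z_1\ldots z_k$ list the variables of the given proof
without repetition. We start with $\theta_R$. Whenever we need a name for a
formula in a context, we introduce one by [AI] and [WI], following
Definition~\ref{names}, and we reuse it whenever the same formula recurs in the
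same context. Write $v_\phi$ for the name of $\phi$ in $\vec z$ and $v^x_\phi$ for
its name in $x\vec z$. Then $v_{\phi\to\psi}$ names $v_\phi\imp v_\psi$, so
$v_{\phi\to\psi}\approx I$ and $v_\phi\leq v_\psi$ can be obtained from each other.

We establish $v_\phi\approx I$ for each line $\phi$ in turn. For
$\phi\in\Si\cup\{\alpha_R\}$ we use [DE]. The propositional axioms and modus
ponens were treated in Section~\ref{equations}. Two cases remain.

\paragraph{\textbf{The axiom $\forall x\phi\to\phi[y/x]$.}} Let
$s:=\pair{\pi^{\vec z}_y,K}$. Then $\pi^{x\vec z}_x\circ s\approx\pi^{\vec z}_y$,
and $\pi^{x\vec z}_{z_i}\circ s\approx\pi^{\vec z}_{z_i}$ for $z_i\neq x$. By
\eqref{quant} and Lemma~\ref{subst},
$$v_{\forall x\phi}\approx v_{\forall x\phi}\circ K\leq v^x_\phi\circ s
\leq v_{\phi[y/x]}.$$

\paragraph{\textbf{Generalization.}} Assume that $v_\psi\leq v_\phi$ is
established and that $x$ is not free in $\psi$. Let
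$s:=\pair{\pi^{x\vec z}_{z_1},\ldots,\pi^{x\vec z}_{z_k},I}$. Then
$\pi^{\vec z}_{z_i}\circ s\approx\pi^{x\vec z}_{z_i}$ for all $i$, and
Lemma~\ref{subst} with the identity substitution gives
$v_\psi\circ s\equiv v^x_\psi$ and $v_\phi\circ s\equiv v^x_\phi$. Since $x$ is
not free in $\psi$, the lemma also applies to $\psi$ with the term $M$, and gives
$v_\psi\circ M\equiv v^x_\psi$. Hence
$$v_\psi\circ M\leq v^x_\psi\leq v_\psi\circ s\leq v_\phi\circ s\leq v^x_\phi.$$
Let $e$ be the attribute for which $v_{\forall x\phi}$ names
$v^x_\phi\circ\pair{e,K}$. Composing with $\pair{e,K}$ yields
$v_\psi\leq v_{\forall x\phi}$.

\medskip
At the last line we have established $v_\si\approx I$. As attributes are named
only by themselves, the deduction contains $v_\si=I$, and [DI] gives $\si$. This
is the only use of [DI], so the deduction is normal. Each line of the proof
requires polynomially many names and applications of Lemmas~\ref{eqlem}
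and~\ref{subst}, all on arguments of polynomial size.\qed
\end{proof}

\section{A First-Order Start Axiom}\label{local}
The indexing condition is the only part of the system that is not local. It can
be removed by letting values, instead of columns, stand for functions.

Let $\theta'_R$ have the attributes of $R$, the eight attributes
$K,L,M,I,O,J,E,P$, and further attributes $X_1,X_2,X_3,Y_1,Y_2,Z_0,\ldots,Z_3$.
Write $F$ and $W$ for the sets of values in the columns $X_1$ and $X_2$. The
axiom says the following.
\begin{enumerate}[(a)]
\item The columns $X_1X_2X_3$ list the graph of a mapping $F\times W\to W$, under
which distinct members of $F$ give distinct functions $W\to W$. We identify the
members of $F$ with these functions.
\item The columns $Y_1Y_2$ list the graph of a function $D$ on $W$. Each of the
eight attributes has a constant value in $F$, that of $K$ is the identity, and
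these functions together with $D$ satisfy (S1)--(S4).
\item The set $F$ is closed under $\circ$ and $\pair{\cdot,\cdot}$, and contains
a witness for each of its members.
\item The columns $Z_1Z_2Z_3$ list the triples $(f,g,f\circ g)$ with $f,g\in F$,
and tuples that agree on $Z_0$ agree on $Z_1Z_2Z_3$.
\end{enumerate}
This is a first-order dependency, and it depends only on $R$.

We modify the rules other than [EE] in two ways. First, in [AI], [WI] and
Definition~\ref{names}, each ind $bc\sub Ka$ is replaced by
\begin{equation}\label{triple}
ka\sub Z_0Z_1\wedge kb\sub Z_0Z_2\wedge kc\sub Z_0Z_3.
\end{equation}
Each replaced ind has its own attribute $k$, which is arbitrary in a premise and
new in a conclusion. Second, for every attribute $a$ of a rule instance, other
than these $k$, the eight attributes above and the $Z_i$ displayed in
\eqref{triple}, that occurs in an ind, we add $a\sub X_1$. It is added to the
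conclusion if $a$ is new, and to the premises otherwise.

\begin{theorem}\label{localthm}
Lemma~\ref{step} and Theorems~\ref{sound} and~\ref{complete} hold for the
modified rules, with $\theta'_R$ in place of $\theta_R$.
\end{theorem}
\begin{proof}
Given $r$ over $R$, choose $W$ and the nine functions as in Lemma~\ref{step}.
Close them under composition, pairing and a choice of witnesses. The resulting
set $F$ is countable, so its members and the triples in (d) can be labelled by
values. The Cartesian product of $r$ with the tables and constants described in
(a), (b) and (d) satisfies $\theta'_R$.

Now let a relation satisfy $\theta'_R$ and the premises of a modified rule, and
fix one of its tuples $t$. By (b) and the added premises, $t$ assigns functions
in $F$ to the attributes concerned. By (d), the ind's \eqref{triple} imply
$t(c)=t(a)\circ t(b)$. The arguments of Lemmas~\ref{meaning} and~\ref{step} use
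only such equations and (S1)--(S4), so they apply to the functions assigned by
$t$. For [Id] and [DE] they show that two functions are equal, and by (a) the
corresponding values of $t$ are equal. For [DI] a single tuple suffices. For [AI]
and [WI] the required functions can be chosen in $F$ by (c), and (d) supplies
values for the attributes $k$. Extending every tuple in this way proves
Lemma~\ref{step}, and soundness follows.

Every attribute in the terms of Section~\ref{completeness} is one of the eight
attributes or was introduced by [AI] or [WI], so the added premises are
available. Lemma~\ref{eqlem} is proved for such terms as before, with [EE]
applied to the conjuncts of \eqref{triple}. The rest of the completeness proof is
unchanged.\qed
\end{proof}

\section{Length of Deductions}
We now compare our system with that of \cite{hannula15}, whose rules we recall.
Values of tableaux also serve as attributes there. Let $T,T'$ be tableaux over a
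set $X$ of attributes already in use, listed by $\vec X$. Let $T^\sharp$ be the
tgd over $X\cup\Val(T)$ saying that every valuation on $\Val(T)$ that embeds $T$
into $r|_X$ belongs to $r|_{\Val(T)}$. Its body is $T$ padded with fresh values.
Besides [EE] and the rules for conjunction, the system has the following rules.
\begin{description}
\item[CS] Infer $T^\sharp\wedge\bigwedge_{t\in T}t(\vec X)\sub\vec X$, where the
attributes in $\Val(T)$ are new. Other paddings of $T$ are also allowed here;
they give consequences of $T^\sharp$.
\item[CR] Assume $\bigwedge_{t\in T}f\circ t(\vec X)\sub\vec X$. From $(T,x=y)$
infer $f(x)=f(y)$. From $(T,T')$ infer
$\bigwedge_{t\in T'}f\circ t(\vec X)\sub\vec X$, where $f$ maps
$\Val(T')\setminus\Val(T)$ injectively to new attributes.
\item[CT] Assume $T^\sharp$. From $x=y$, where $x,y\in\Val(T)$, infer $(T,x=y)$.
From $\bigwedge_{t\in T'}f\circ t(\vec X)\sub\vec X$, where $f$ is the identity
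on $\Val(T)\cap\Val(T')$, infer $(T,T')$.
\end{description}
The lower bound below allows any number of applications of each rule. In
particular, dependencies obtained by [CT] may be reused as lemmas.

Let $\tow(0):=1$ and $\tow(k+1):=2^{\tow(k)}$. Over a set $R$ of four attributes,
consider the following tgd's, written without their universal quantifiers:
\begin{align*}
\tau_1&:\ \Rel(o,x,y,z)\to\exists z'\,\Rel(o,o,z,z'),\\
\tau_2&:\ \Rel(o,o,x,x')\wedge\Rel(o,x,y,z)\wedge\Rel(o,x,z,z')
 \to\Rel(o,x',y,z'),\\
\si_k&:\ \Rel(o,o,o,u_0)\to\exists u_1\ldots u_k
 \textstyle\bigwedge_{i<k}\Rel(o,u_i,o,u_{i+1}).
\end{align*}
As in \cite{orevkov82}, they describe exponentiation: the intended meaning of
$\Rel(o,x,y,z)$ is that $o=0$ and $z=y+2^x$.

\begin{theorem}\label{speed}
Let $k\geq2$. The tgd $\si_k$ has a normal deduction from $\{\tau_1,\tau_2\}$ of
size $2^{O(k)}$. Every deduction of $\si_k$ from $\{\tau_1,\tau_2\}$ in the
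system of \cite{hannula15} has at least $\tow(k-1)$ steps.
\end{theorem}
\begin{proof}
For the upper bound we give the standard short proof. Suppressing the parameter
$o$ and using fresh bound variables at each level, let
\begin{align*}
G_0(x)&:=\exists z\,\Rel(o,o,x,z),\\
G_{i+1}(x)&:=G_0(x)\wedge\forall y\big(G_i(y)\to
 \exists z(\Rel(o,x,y,z)\wedge G_i(z))\big).
\end{align*}
Assume $\Rel(o,o,o,u_0)$. For $i=0,\ldots,k$ we prove $G_i(o)$ and the closure
property
$$G_i(x)\wedge\Rel(o,o,x,x')\to G_i(x').$$
For $i=0$ these follow from the assumption and $\tau_1$. For $G_{i+1}(o)$, note
that $G_i(y)$ implies $G_0(y)$. So there is $z$ with $\Rel(o,o,y,z)$, and $G_i(z)$
holds by closure. For the closure of $G_{i+1}$, assume $G_{i+1}(x)$ and
$\Rel(o,o,x,x')$. Then $G_0(x')$ holds by $\tau_1$. Given $y$ with $G_i(y)$, two
uses of $G_{i+1}(x)$ give $z,z'$ with $\Rel(o,x,y,z)$, $\Rel(o,x,z,z')$ and
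$G_i(z')$, and $\tau_2$ gives $\Rel(o,x',y,z')$.

It follows that $G_k(u_0)$. For $i=0,\ldots,k-1$, from $G_{k-i}(u_i)$ and
$G_{k-i-1}(o)$ we get $u_{i+1}$ with $\Rel(o,u_i,o,u_{i+1})$ and
$G_{k-i-1}(u_{i+1})$. This proves $\si_k$ by polynomially many inferences of
fixed shapes, applied to formulae of size $2^{O(k)}$. Hence $\si_k$ has an
$\Hil$-proof of size $2^{O(k)}$, and Theorem~\ref{complete} applies.

For the lower bound, regard the natural numbers and one further element $\star$
as values, and let
$$q_j:=\{(0,x,y,z)\in\N^4: z=y+2^x\leq j\}\cup\{(\star,\star,\star,\star)\}.$$
For relations $r\sub r'$, say that a tgd \emph{holds from $r$ to $r'$} if every
embedding of its body into $r$ extends to an embedding of its head into $r'$. An
ind holds from $r$ to $r'$ if for every $t\in r$ the required $t'$ exists in
$r'$, and an egd does so if it holds in $r$. If $a=b$ holds from $r$ to $r'$,
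then $a$ and $b$ agree in all tuples of $r$.

We claim that for each deduction with $\ell$ steps there are a number
$c\leq2^\ell$ and relations $r_0\sub r_1\sub\cdots$, over $R$ and the attributes
of the deduction, such that for all $i$
\begin{enumerate}[(a)]
\item $r_i$ contains the tuple whose values are all $\star$;
\item $r_i|_R=q_{ci+1}$;
\item $\tau_1$, $\tau_2$ and all conjuncts of all steps hold from $r_i$ to
$r_{i+1}$.
\end{enumerate}
For $\ell=0$ take $r_i:=q_{i+1}$. For a further step, it suffices to extend the
$r_i$ to the new attributes so that they still form a chain satisfying (a), and
the new step holds from $r_i$ to $r_{i+2}$ for all $i$. We then pass to the chain
$r_0,r_2,r_4,\ldots$, which doubles $c$. Assumptions, [EE] and the rules for
conjunction are immediate.

\paragraph{\textbf{Case [CS].}} Replace $r_i$ by its Cartesian product with the
set of valuations on $\Val(T)$ that embed $T$ into $r_i|_X$. This set grows with
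$i$, and by (a) it contains the constant valuation $\star$. So we obtain a chain
of extensions satisfying (a), and the new step is true in each of them.

\paragraph{\textbf{Case [CR].}} Let $s$ be a tuple of the chain, and let $i$ be
least with $s\in r_i$. By (c), $s\circ f$ embeds $T$ into $r_{i+1}|_X$. For an
egd, this gives $s(f(x))=s(f(y))$. For a tgd, the embedding extends to an
embedding $g$ of $T'$ into $r_{i+2}|_X$, and we extend $s$ by giving each new
attribute $f(x)$ the value $g(x)$. If $s$ is the tuple in (a), we choose $g$ to
be constantly $\star$.

\paragraph{\textbf{Case [CT].}} Let $h$ embed $T$ into $r_i|_X$. Since
$T^\sharp$ holds from $r_i$ to $r_{i+1}$, some $s\in r_{i+1}$ agrees with $h$ on
$\Val(T)$. For an egd, $h(x)=s(x)=s(y)=h(y)$. For a tgd, $s\circ f$ embeds $T'$
into $r_{i+2}|_X$ and agrees with $h$ on $\Val(T)\cap\Val(T')$.

\medskip
This proves the claim. If the deduction ends with $\si_k$, then $\si_k$ holds
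from $q_1$ to $q_{c+1}$. Its body embeds into $q_1$ with $o=0$ and $u_0=1$, and
its head then forces $u_i=\tow(i)$ for all $i\leq k$. Thus
$\tow(k)\leq2^\ell+1$, and as $k\geq2$ this gives $\ell\geq\tow(k-1)$.\qed
\end{proof}

\section{Optimality}
Finally we show that other rules could not give a first step made of embedded
dependencies, or a smaller arity. Let $R=\{A,B\}$. A \emph{start formula}
$\theta$ is a first-order dependency over some $U\supseteq R$ such that every
relation over $R$ has an extension to $U$ satisfying $\theta$. We also count
$\theta_R$ as a start formula, with $U$ consisting of $R$ and its nine further
attributes. The next definition does not refer to particular rules. It requires
only that each step be sound and use at most $m$ assumptions.

\begin{definition}\label{format}
An \emph{$m$-deduction} of $\si$ from $\Si$ is a sequence
$(\theta,\gamma_1,\ldots,\gamma_\ell,\si)$, where $\theta$ is a start formula and
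each $\gamma_i$ is a conjunction of ind's, for which there are sets
$\Delta_1,\ldots,\Delta_{\ell+1}\sub\Si$ of size at most $m$ with the following
properties. Let $U_i$ consist of $U$ and the attributes of
$\gamma_1,\ldots,\gamma_i$.
\begin{enumerate}[(a)]
\item For $1\leq i\leq\ell$, every relation over $U_{i-1}$ that satisfies
$\theta,\gamma_1,\ldots,\gamma_{i-1}$ and $\Delta_i$ has an extension to $U_i$
that satisfies $\theta$ and $\gamma_i$.
\item Every relation over $U_\ell$ that satisfies
$\theta,\gamma_1,\ldots,\gamma_\ell$ and $\Delta_{\ell+1}$ satisfies $\si$.
\end{enumerate}
\end{definition}
By Lemma~\ref{step}, the normal deductions of Theorems~\ref{complete}
and~\ref{localthm} become $1$-deductions when the steps that list assumptions are
deleted.

Let $p_1<p_2<\cdots$ be the primes, and let $C_1,C_2,\ldots$ be directed cycles
of these lengths on disjoint sets of values, viewed as relations over $R$. Put
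$$\Si_k:=\{(C_j,C_{j+1}):1\leq j\leq k\},\qquad \kappa_k:=(C_1,C_{k+1}).$$
Clearly $\Si_k\models\kappa_k$. The cycle $C_i$ embeds into
$r_j:=C_1\cup\cdots\cup C_j$ if and only if $i\leq j$. Hence, for $j\leq k$, the
relation $r_j$ violates $\kappa_k$ and satisfies all members of $\Si_k$ except
$(C_j,C_{j+1})$.

\begin{theorem}\label{optimal}
Let $m\geq1$.
\begin{enumerate}[(i)]
\item If $k>m$, then no $m$-deduction of $\kappa_k$ from $\Si_k$ has a start
formula that is a conjunction of egd's, tgd's and ind's, whatever the arity of
its ind's.
\item Let $\theta$ be any start formula. For all sufficiently large $k$, no
$m$-deduction of $\kappa_k$ from $\Si_k$ begins with $\theta$ and has only unary
ind's in its intermediate steps.
\end{enumerate}
\end{theorem}
\begin{proof}
In each case assume that such a deduction exists.

(i) Choose $j\leq k$ with $(C_j,C_{j+1})\notin\Delta_{\ell+1}$. Let $s$ and $r$
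be extensions of $\{(0,1)\}$ and $r_j$ to $U$ that satisfy $\theta$. Their direct
product consists of the tuples $a\mapsto(t(a),t'(a))$ with $t\in s$ and
$t'\in r$, where pairs are coded as values. It satisfies $\theta$, because egd's,
tgd's and ind's are preserved under direct products (cf.\ \cite{fagin82}). Its
restriction to $R$ has no directed cycle, so it also satisfies $\Si_k$. By (a),
it has an extension $q$ that satisfies all the $\gamma_i$.

Apply to $q$ a valuation that sends each pair to its second component. The image
is an extension of $r$, so it satisfies $\theta$ and $\Delta_{\ell+1}$ by
locality. It also satisfies all the $\gamma_i$, since ind's are preserved under
images by valuations. By (b), $r_j\models\kappa_k$, a contradiction.

(ii) For a relation over $U$, let the \emph{pattern} of a value be the set of
attributes in whose columns it occurs. Let the \emph{type} of the relation be the
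set of patterns of its values. There are at most $N:=2^{2^{|U|}}$ types.

We first show that if $s$ and $r$ have the same type and some extension $s'$ of
$s$ satisfies a set $\Gamma$ of unary ind's, then so does some extension of $r$.
After applying a valuation that fixes $\Val(s)$ pointwise, we may assume that
$\Val(s')=\Val(s)$. For each attribute $a$ of $s'$, let $V_a$ be the set of
values of $r$ whose pattern in $r$ equals the pattern in $s$ of some value in
column $a$ of $s'$. These sets are non-empty, and $V_a\sub V_b$ whenever
$a\sub b$ is in $\Gamma$. For $a\in U$, the set $V_a$ is column $a$ of $r$. So
the Cartesian product of $r$ with the sets $V_a$, $a\notin U$, is the required
extension. If $r$ satisfies a first-order $\theta$, so does this extension. If
$r$ satisfies $\theta_R$, then $r$ is infinite, and we preserve $\theta_R$ by
filling each new column $a$ according to a surjection $r\to V_a$ instead.

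Let $\mathcal T_i$ be the set of types of those relations over $U$ that have an
extension satisfying $\gamma_1,\ldots,\gamma_i$. Then
$\mathcal T_0\supseteq\cdots\supseteq\mathcal T_\ell$, so
$\mathcal T_i\neq\mathcal T_{i-1}$ for at most $N$ indices $i$. Let $\Delta$ be
the union of $\Delta_{\ell+1}$ and the sets $\Delta_i$ for these indices. If
$k>m(N+1)$, there is $j\leq k$ with $(C_j,C_{j+1})\notin\Delta$. Let $r$ be an
extension of $r_j$ to $U$ that satisfies $\theta$. Note that $r\models\Delta$.

We show by induction that the type of $r$ lies in every $\mathcal T_i$. This is
trivial if $i=0$ or $\mathcal T_i=\mathcal T_{i-1}$. Otherwise
$\Delta_i\sub\Delta$. By the induction hypothesis and the observation above, $r$
has an extension satisfying $\theta,\gamma_1,\ldots,\gamma_{i-1}$ and $\Delta_i$,
and (a) applies. Hence $r$ has an extension that satisfies
$\theta,\gamma_1,\ldots,\gamma_\ell$ and $\Delta_{\ell+1}$. By (b),
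$r_j\models\kappa_k$, again a contradiction.\qed
\end{proof}

\begin{remark}\label{gap}
The deductions of \cite{hannula15} do start with a tgd and ind's. This does not
contradict Theorem~\ref{optimal}(i), because [CS] is not always a start formula:
it asserts that its tableau embeds into the relation, which can fail for untyped
tableaux. Indeed, the rules as stated in the arXiv version derive an invalid tgd.
Over $\{A,B\}$, rule [CS] for $\{(x,x)\}$ gives $xx\sub AB$, and [CS] for
$T=\{(y,z)\}$ gives $T^\sharp$. Then [CT] gives $(T,\{(x,x)\})$, which is false
in $\{(0,1)\}$. The deductions constructed in Hannula's completeness proof have
correct conclusions. They apply [CS] only once, to the body of the conclusion,
and a dependency holds trivially when its body does not embed.
\end{remark}

\section*{Appendix}

\begin{proof}[of Lemma \ref{eqlem}]
Every term can be given a name with one application of [AI] for each compound
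subterm. Equality of attributes is reflexive by (I1). It is symmetric because,
given $a=b$, rule [EE] turns $ab\sub aa$ into $ba\sub bb$. It is transitive
because, given $b=c$, rule [EE] turns $ab\sub aa$ into $ac\sub aa$. Item (iv)
follows from $c=c$.

Next suppose that $a=a'$ and $b=b'$ have been deduced, that $c$ names $a\circ b$,
and that $c'$ names $a'\circ b'$. By [EE] we turn $b'c'\sub Ka'$ into
$bc'\sub Ka$. Now both $c$ and $c'$ name $a\circ b$, and (I1) gives $c=c'$. The
same argument works for pairs. This proves (iii). By induction on a term, it also
shows that any two names of the term can be proved equal, in a number of steps
linear in the size of the term.

For (ii), symmetry is inherited from attributes. For transitivity, we first prove
the two names of $t$ equal and then use transitivity for attributes.

For (i), give the substituted terms names $a,b,c$, and then name the two sides of
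the identity formed with these attributes. The names obtained are also names of
the two sides of the substitution instance, and [Id] proves them equal.

In each case we add linearly many steps of bounded length. They can be found in
polynomial time, provided that each name is stored with the ind's that make it a
name.\qed
\end{proof}

\end{document}
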